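# Order Barriers for Local Bases Assembled From Hyperbolic Tangent Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The grid translates of a bell formed from two tanh neurons can be refined stably with first-order accuracy, or more accurately with growing ill-conditioning. This paper asks whether a more elaborate bell avoids that choice, and proves two sharp barriers.

The first concerns bells of fixed shape. Finitely many square integrable tanh networks, of any depth and width, cannot approximate a nonzero $H^1$ function with $L^2$ error $o(h)$ by their translates on a grid of spacing $h$. In one dimension the weights are unrestricted. In higher dimensions the first-layer weight vectors are assumed parallel to integer vectors.

The second concerns one univariate bell, formed from a single hidden layer of $m\ge2$ neurons whose parameters may all depend on $h$. Under a fixed, sufficiently large bound on the condition number, the least possible error for every smooth nonzero target is of exact order $h$ if $m\le4$, and $h^{m-3}\ln^{m-4}(1/h)$ if $m\ge5$. Explicit bells with at most two slopes attain these rates.

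## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal B_m$ | bells formed from one hidden layer of $m$ tanh neurons |
| $c,\ C$ | positive constants, which may change from line to line |
| $h,\ L$ | grid spacing, and $\ln(1/h)$ |
| $P_hf$ | part of $f$ with frequencies in $[-\pi/h,\pi/h]^d$ |
| $V_h$ | shift-invariant space on the grid $h\mathbb Z^d$ |
| $\kappa(\varphi)$ | ratio of the upper to the lower Riesz bound |
| $\sigma_s$ | tanh neuron of width $s$ |

## 1. Introduction

Network training becomes a linear problem when the hidden neurons are grouped into local bells and the bells are placed on a grid. Meade and Zeldin [1] analyzed this procedure with shift-invariant spaces and proposed two methods of refinement. The first keeps the shape of the bell fixed relative to the grid. For the difference of two hyperbolic tangents it is stable, but only first-order accurate. The second widens the bell relative to the grid. It reaches the optimal Sobolev rate up to a logarithmic factor, but its condition number grows as a power of the resolution.

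Approximation rates for tanh networks are now well understood. Optimal rates were obtained by Mhaskar [2] and by De Ryck, Lanthaler and Mishra [3]. Li, Mao and Xu [4], Fu and Wang [5], and Bi and Deng [6] recently gave further constructions with prescribed hidden parameters. Conditioning remains the difficulty. For the tanh-difference features of [6], the condition number on the ball in dimension three or more grows faster than exponentially with the resolution [7]. Deng et al. [8] describe a trade-off between aliasing and conditioning governed by one bandwidth parameter. Similar effects are classical for radial kernels [9, 10].

These studies examine particular constructions. Two neurons per bell is only a design choice, and it is natural to ask what the best possible bell can do. Can additional neurons or layers raise the order of the first method? If the bell may change with the grid, how many neurons does each order of stable accuracy cost?

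The answer to the first question is negative, subject to an alignment condition in more than one dimension. The answer to the second, for one hidden layer on the line, is that $m$ neurons give order $\max(1,m-3)$. This resembles Dahlquist's barrier for stable multistep methods [11]. To the author's knowledge, neither barrier has been established before.

Section 2 describes the networks, and Section 3 collects the required facts on shift-invariant spaces. Section 4 states the barriers and the matching construction. Section 5 derives the exact convergence rate, Section 6 gives examples, and Section 7 concludes. The proofs are in the Appendix.

## 2. Networks and Bells

A network on $\mathbb R^d$ will be called *admissible* if it has the form

$$\varphi(x)=\Phi(t_1(x),\dots,t_J(x)),\qquad t_j(x)=\tanh\big(b_j\langle \mathbf n_j,x\rangle+c_j\big),\tag{1}$$

where $b_j>0$, $c_j\in\mathbb R$ and $\mathbf n_j\in\mathbb Z^d\setminus\{0\}$. Here $\Phi$ is any finite feed-forward network with real weights and affine output, whose transfer functions are meromorphic on $\mathbb C$ and real and finite on $\mathbb R$.

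The later layers may therefore use tanh, logistic, Gaussian, sine, SiLU or GELU neurons, and they may form products. For $d=1$, every tanh network is admissible. For $d\ge2$, the class contains the tensor products of tanh bells and their two-layer realization in [1, Eq. (13)].

Neurons will be counted in bells with one hidden layer. Such bells exist only for $d=1$, because the Fourier transform of a one-layer network is supported on finitely many lines. Put

$$\sigma_s(x)=\tfrac12\tanh\frac{\pi x}{2s},\qquad g(t)=\frac{t}{\sinh t},\qquad B(t)=\frac{1-e^{-it}}{it}.$$

The class $\mathcal B_m$ consists of the functions

$$\varphi(x)=\sum_{j=1}^m a_j\,\sigma_{s_j}(x-c_j),\qquad \sum_{j=1}^m a_j=0,\tag{2}$$

with arbitrary real weights $a_j$, centers $c_j$ and widths $s_j>0$. The condition on the sum is equivalent to square integrability. With $\hat f(\xi)=\int f(x)e^{-i\langle x,\xi\rangle}dx$, the transform of $\sigma_s'$ is $g(s\xi)$. Hence

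$$\hat\varphi(\xi)=-i\sum_j a_j e^{-ic_j\xi}\frac{s_j}{\sinh(s_j\xi)}.\tag{3}$$

## 3. Error and Stability of Shift-Invariant Spaces

Let $\varphi_1,\dots,\varphi_N$ be continuous and exponentially decaying. Let $V_h$ be the closed span in $L^2(\mathbb R^d)$ of the functions $\varphi_j(x/h-k)$, $k\in\mathbb Z^d$. Target functions are real throughout.

In $L^2([0,1]^d)$ consider the functions

$$e_\omega(x)=e^{i\langle\omega,x\rangle},\qquad Z_\varphi(\omega)(x)=\sum_k\varphi(x-k)e^{i\langle\omega,k\rangle}.$$

The product $e_{-\omega}Z_\varphi(\omega)$ is periodic, with Fourier coefficients $\hat\varphi(\omega+2\pi l)$. Let $E(\omega)$ be the distance from $e_\omega$ to the span of the $Z_{\varphi_j}(\omega)$. The error formula of de Boor, DeVore and Ron [12, 13] states that

$$\operatorname{dist}(P_hf,V_h)^2=(2\pi)^{-d}\int_{[-\pi/h,\pi/h]^d}|\hat f(\xi)|^2E(h\xi)^2\,d\xi.\tag{4}$$

Also, $\|f-P_hf\|_{L^2}=o(h^\alpha)$ for $f\in H^\alpha$.

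For one generator on the line, write $V_h(\varphi)$ and define

$$D_\varphi(\omega)^2=\sum_{l\ne0}|\hat\varphi(\omega+2\pi l)|^2,\qquad G_\varphi^2=|\hat\varphi|^2+D_\varphi^2,\qquad \kappa(\varphi)=\frac{\sup G_\varphi^2}{\inf G_\varphi^2}.\tag{5}$$

Then $E=D_\varphi/G_\varphi$. The number $\kappa(\varphi)$ is the condition number of the Gram matrix of the translates. It is finite exactly when they form a Riesz basis of $V_h(\varphi)$.

## 4. Order Barriers

### 4.1 First Method: The Bells Are Fixed

**Proposition 1.** *Let $\varphi_1,\dots,\varphi_N\in L^2(\mathbb R^d)$ be admissible networks that do not depend on $h$. Then they decay exponentially, and for every nonzero $f\in H^1(\mathbb R^d)$,*

$$\liminf_{h\to0}\ h^{-1}\operatorname{dist}(f,V_h)>0.\tag{6}$$

No stability is assumed, and the integrals of the generators may vanish. The reason for the barrier is that the outputs of the first layer return arbitrarily close to their starting values along an imaginary direction. Every later layer inherits this recurrence, whereas a linear function does not have it.

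### 4.2 Second Method: The Bell Depends on the Grid

Define

$$p=\max(1,m-3),\qquad R_m(h)=h^pL^{p-1}.$$

**Proposition 2.** *Let $m\ge2$ and $0\ne f\in L^2(\mathbb R)$. There are $C_m>0$, depending only on $m$, and $c,h_0>0$, depending only on $m$ and $f$, such that*

$$\operatorname{dist}(P_hf,V_h(\varphi))\ \ge\ c\,\kappa(\varphi)^{-C_m}R_m(h)\tag{7}$$

*for all $0<h\le h_0$ and all $\varphi\in\mathcal B_m$ with $\kappa(\varphi)<\infty$.*

The estimate is uniform over $\mathcal B_m$. In particular, it covers nearly coincident neurons with very large weights, and bells chosen with knowledge of $f$.

For the converse, let $m\ge5$, $n=m-4$ and $q=\lfloor n/2\rfloor$. Let $\ell_k$ be the Lagrange polynomials of the nodes $k=-q,\dots,n-q$. For an integer $W\ge2$ and a width $s\ge\frac12$, put

$$\varphi_{W,s}(x)=\sum_{k=-q}^{n-q}\ell_k(1/W)\,\sigma_s(x-kW)-\sigma_s(x-1)+\sigma_{W/2}(x)-\sigma_{W/2}(x-1).\tag{8}$$

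This function belongs to $\mathcal B_m$.

**Proposition 3.** *Let $m\ge5$. For $W\ge W_0(m)$ and all $s\ge\frac12$,*

$$\kappa(\varphi_{W,s})\le 400/g(\pi s)^2.\tag{9}$$

*The following statements hold for all sufficiently small $h$.*

*(a) For $s=\frac12$ and $W=\lceil mL\rceil$, the condition number is at most $900$. There is a linear map $f\mapsto f_h\in V_h(\varphi_{W,s})$ such that*

$$\|f-f_h\|_{H^\nu}\le C\,h^{\alpha-\nu}L^{\alpha-1}\|f\|_{H^\alpha},\qquad 1\le\alpha\le m-3,\quad 0\le\nu\le\alpha,\tag{10}$$

*where $C$ depends only on $m$.*

*(b) Let $f\in L^2$ be band-limited, let $\rho>0$, and let $900\le\bar\kappa\le h^{-\rho}$. Then $W$ and $s$ can be chosen so that $\kappa(\varphi_{W,s})\le\bar\kappa$ and*

$$\operatorname{dist}(f,V_h(\varphi_{W,s}))\le C\,\bar\kappa^{-1}R_m(h),\tag{11}$$

*where $C$ depends only on $m$, $\rho$ and $f$.*

## 5. Convergence of the Best Stable Basis

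Propositions 2 and 3 determine the best stable rate, including its logarithmic factor.

**Corollary.** *Let $m\ge2$, let $\bar\kappa\ge900$ be fixed, and let $0\ne f\in H^p(\mathbb R)$. As $h\to0$,*

$$\inf_{\varphi\in\mathcal B_m,\ \kappa(\varphi)\le\bar\kappa}\operatorname{dist}(f,V_h(\varphi))\ \asymp\
\begin{cases}h,& m=2,3,4,\\[2pt] h^{m-3}\ln^{m-4}(1/h),& m\ge5.\end{cases}\tag{12}$$

The lower bound follows from Eq. (7), since $\|f-P_hf\|_{L^2}=o(h^p)$. For $m\ge5$, the upper bound is Eq. (10). For $m\le4$, use $\sigma_{1/2}(x)-\sigma_{1/2}(x-1)$. Its transform is $B(\xi)g(\xi/2)$, so that $\kappa<6$ and $E(\omega)=O(|\omega|)$.

Thus the third and fourth neurons do not improve the rate. Each further neuron improves it by the factor $h\ln(1/h)$.

Mild ill-conditioning does not change the order. If a single nonzero band-limited function is approximated with error $O(h^{p+\varepsilon})$, then Eq. (7) forces $\kappa\ge ch^{-\varepsilon/C_m}$. For $m\ge5$, Eq. (11) shows that polynomial growth of $\kappa$ does raise the order.

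Equation (10) may be compared with the second method of [1]. Both approximate a function and its derivatives with one set of coefficients, at the optimal rate up to logarithms. Here the condition number stays bounded. All centers in Eq. (8) are integers, so neighboring bells share their neurons, and the assembled network has only two neurons per grid point for every $m$. The logarithmic power in Eq. (10) is claimed to be sharp only for $\alpha=m-3$ and $\nu=0$.

## 6. Examples

**Five neurons.** By Eq. (12), five is the least number of neurons in one layer that stably exceeds first order. With $W=\lceil5L\rceil$, Eq. (8) becomes

$$2\varphi(x)=\Big(1-\frac1W\Big)\tanh\pi x-\tanh\pi(x-1)+\frac1W\tanh\pi(x-W)+\tanh\frac{\pi x}W-\tanh\frac{\pi(x-1)}W .$$

The first three neurons form a narrow bell minus a long flat box of the same area. They carry the high frequencies, and their aliases vanish to second order. The last two neurons restore the low frequencies, and they are so wide that their aliases are negligible. This use of a wide kernel is familiar from approximate approximation [10].

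**First order with two hidden layers.** Let $\nabla_j$ be the unit backward difference in $x_j$. The tanh network

$$\varphi=\nabla_1\cdots\nabla_d\tanh(\mu+\tanh x_1+\dots+\tanh x_d)$$

is the convolution of the indicator of the unit cube with a Schwartz function. The integral of that function is $\int_{[-1,1]^d}\tanh^{(d)}(\mu+\sum t_j)\,dt$, which is nonzero for large $\mu$. Hence $E(\omega)=O(|\omega|)$, and the order in Proposition 1 is attained in every dimension.

**A logarithmic second layer.** With $b=\frac12\ln3$,

$$\lambda(x):=\ln(2+\tanh bx)=b+b\int_0^1\tanh b(x+u)\,du .$$

Therefore $\lambda(x)-\lambda(x-1)$ is the convolution of the hat function with $b^2\operatorname{sech}^2bx$, and it has order two. In Proposition 1, "meromorphic" cannot be weakened to real analyticity on the range of the inputs.

## 7. Conclusions

The first-order accuracy observed in [1] persists for all fixed admissible networks, whatever their depth. Bells that change with the grid can be both stable and of high order. On the line, with one hidden layer, their exact rate is given by Eq. (12), and two slopes suffice to attain it.

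Two questions remain open. It is not shown here whether Proposition 1 holds for arbitrary first-layer directions when $d\ge2$. The best exponent of $\kappa$, between those in Eq. (7) and Eq. (11), is also undetermined.

## Appendix A

### A.1 Fixed Bells

The continuation of a deep network to the complement of a countable set is borrowed from work on identifiability [14, 15]. The reduction of several generators to one follows the superfunction idea of [12, 13].

**Lemma 1.** *Let $\psi\in L^2(\mathbb R^d)$ be admissible, with complex output weights allowed. Then $\psi$ decays exponentially. Moreover, let $v\in\mathbb R^d$ and let $(\gamma_k)$ grow at most polynomially. If*

$$H(z)=\sum_{k\in\mathbb Z^d}\gamma_k\,\psi(zv-k)$$

*is a polynomial for real $z$, then it is constant.*

**Proof.** *Decay.* For a unit vector $u$, let $I(u)=\{j:\langle\mathbf n_j,u\rangle\neq0\}$. Form $\psi^u$ by replacing $t_j$ with $\operatorname{sign}\langle\mathbf n_j,u\rangle$ for each $j\in I(u)$. Then $\psi(x+ru)\to\psi^u(x)$ locally uniformly as $r\to\infty$. Since $\psi\in L^2$, it follows that $\psi^u\equiv0$.

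By compactness of the sphere, there is $c>0$ such that each $x\ne0$ has an associated $u$ satisfying

$$\operatorname{sign}(\langle\mathbf n_j,u\rangle)\,\langle\mathbf n_j,x\rangle\ge c|x|,\qquad j\in I(u).\tag{13}$$

As $\Phi$ is Lipschitz on $[-1,1]^J$, this gives $|\psi(x)|=|\psi(x)-\psi^u(x)|\le Ce^{-c|x|}$.

*Continuation.* Let $U\subset\mathbb C^J$ be the set of inputs at which no neuron of $\Phi$ meets a pole. It is open, it contains $\mathbb R^J$, and $\Phi$ is holomorphic on it. Let $\mathcal Q=(\mathbb Z\cup\{\pm\infty\})^J$, which is countable and compact. For $q\in\mathcal Q$ put

$$t(z,q)=\Big(\tanh\big(b_j(z\langle\mathbf n_j,v\rangle+q_j)+c_j\big)\Big)_{j\le J},$$

where an entry is $\pm1$ if $q_j=\pm\infty$. Each entry is a continuous map from $\mathbb C\times\mathcal Q$ to the Riemann sphere.

For fixed $q$, the set of $z$ with $t(z,q)\notin U$ is closed, countable and disjoint from $\mathbb R$. To see this, add one neuron at a time. Its input is holomorphic on the complement of a closed countable set, which is connected. The input is real on $\mathbb R$, so it is not identically equal to a pole. The new singular points therefore form a discrete, relatively closed set.

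Consequently, the set $\mathcal O=\{z:\ t(z,q)\in U\text{ for all }q\in\mathcal Q\}$ contains $\mathbb R$ and has countable complement. It is thus connected, and it is open because $\mathcal Q$ is compact.

With $q(k)=(-\langle\mathbf n_j,k\rangle)_j$, the function $\Phi(t(z,q(k)))$ continues $\psi(zv-k)$ to $\mathcal O$. For $k\ne0$, take the vector $u$ associated with $x=-k$. Form $q'(k)$ by replacing the entries of $q(k)$ indexed by $I(u)$ with infinities of the same sign. Then $\Phi(t(z,q'(k)))=\psi^u(zv-k)=0$ for real $z$, and hence on all of $\mathcal O$.

Consider any set of points $z$ with bounded real part on which $t(z,\mathcal Q)$ stays in a fixed compact subset of $U$. The function $\Phi$ is Lipschitz on that compact set. Comparing $q(k)$ with $q'(k)$ by means of Eq. (13) gives

$$|\Phi(t(z,q(k)))|\le Ce^{-c|k|}\tag{14}$$

uniformly for these $z$. In particular, the series for $H$ is holomorphic on $\mathcal O$, and it equals the given polynomial there.

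*Recurrence.* By Dirichlet's theorem, there are $y_\nu\to\infty$ with $b_j\langle\mathbf n_j,v\rangle y_\nu\to0$ modulo $\pi$ for every $j$. Then $t(iy_\nu,q)\to t(0,q)$ uniformly in $q$. For large $\nu$, the points $iy_\nu$ therefore lie in $\mathcal O$ and satisfy Eq. (14) with common constants. Dominated convergence gives $H(iy_\nu)\to H(0)$. A polynomial that is bounded on an unbounded sequence is constant. □

**Proof of Proposition 1.** Assume that some generator is nonzero, since otherwise there is nothing to prove. By exponential decay, each $Z_{\varphi_j}(\omega)$ is real analytic in $\omega$.

Choose a maximal subfamily whose Gram determinant $Q(\omega)$ is not identically zero. Wherever $Q\ne0$, it has the same span as the whole family. Cramer's rule for the orthogonal projection gives real analytic functions $\tau_j$ such that

$$E(\omega)=\frac{\|Y(\omega)\|}{Q(\omega)},\qquad Y(\omega)=Q(\omega)e_\omega-\sum_j\tau_j(\omega)Z_{\varphi_j}(\omega).$$

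Write $Q=Q_n+Q_{n+1}+\cdots$ in homogeneous terms at the origin, with $Q_n\not\equiv0$.

Suppose that $\|Y(\omega)\|=O(|\omega|^{n+2})$. Replace each $\tau_j$ by a trigonometric polynomial with the same Taylor expansion through degree $n+1$. The sum $\sum\tau_jZ_{\varphi_j}$ becomes $Z_\psi$, where $\psi$ is a finite complex combination of integer translates of the $\varphi_j$. Thus

$$Z_\psi(\omega)=Q(\omega)e_\omega+O(|\omega|^{n+2})$$

in $L^2$ of the unit cube, and by periodicity in $L^2$ of every lattice cube. Choose $v\ne0$ with $Q_n(v)\ne0$, put $\omega=\varepsilon v$, and compare the coefficients of $\varepsilon^{n+1}$:

$$\sum_k\frac{(i\langle v,k\rangle)^{n+1}}{(n+1)!}\psi(x-k)=Q_{n+1}(v)+iQ_n(v)\langle v,x\rangle .$$

Both sides are continuous, so the identity holds everywhere. At $x=zv$ it contradicts Lemma 1.

Hence the first nonzero homogeneous term of $Y$ has degree at most $n+1$. For almost every $\xi$, neither this term nor $Q_n$ vanishes at $\xi$, and then $\liminf_{h\to0}E(h\xi)/h>0$. Fatou's lemma in Eq. (4), together with $\|f-P_hf\|_{L^2}=o(h)$, proves Eq. (6). □

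### A.2 The Lower Bound for $m$ Neurons

A *block* is a sum of at most $m$ neurons as in Eq. (2), with complex weights allowed and no condition on their sum. For a block $\psi$, define $\hat\psi(\xi)$, $\xi\neq0$, by Eq. (3), and $G_\psi$ by Eq. (5). Put $M=m2^m$.

The next lemma controls wide and narrow blocks with no restriction on their weights. Part (b) is a finite analogue of Carlson's uniqueness theorem.

**Lemma 2.** *(a) If all widths of a block $\chi$ are at least $r$, then for $\xi,t>0$,*

$$|\hat\chi(\xi+Mt)|\le2^Me^{-rt}\max_{0\le k<M}|\hat\chi(\xi+kt)|.\tag{15}$$

*(b) Let all widths of a block $\psi$ be at most $S$, where $S\ge1$, and let its centers lie in an interval of length $1-1/m$. If $X\ge\pi$, $\xi>0$ and $|\xi-X|\le5\pi M$, then*

$$\min(1,\xi)\,|\hat\psi(\xi)|\le e^{C_1S}\max_{0\le k<M}|\hat\psi(X+2\pi k)|,\tag{16}$$

*where $C_1$ depends only on $m$.*

**Proof.** Let $P(\xi)=\prod_j(1-e^{-2s_j\xi})$, the product being over the block. On $(0,\infty)$, the function $P$ increases and $P(\xi)/\xi^m$ decreases. By Eq. (3), the product of $P$ with the transform of the block is an exponential sum

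$$R(\xi)=\sum_{\nu=1}^MA_\nu e^{-(\mu_\nu+i\gamma_\nu)\xi},\qquad \min_js_j\le\mu_\nu\le2m\max_js_j.$$

Each $\gamma_\nu$ is one of the centers, and repeated or zero terms are allowed.

(a) The sequence $R(\xi+kt)$ satisfies a monic recurrence of order $M$ whose roots have modulus at most $e^{-rt}$. The moduli of its other coefficients sum to at most $2^Me^{-rt}$. Division by $P(\xi+Mt)$ gives Eq. (15).

(b) A translation does not change $|\hat\psi|$ on the real line, so assume $|c_j|\le\frac12-\frac1{2m}$. Put $\varrho=e^{-4\pi mS}$. The points $z_\nu=e^{-2\pi(\mu_\nu+i\gamma_\nu)}$ satisfy $\varrho\le|z_\nu|\le1$ and $|\arg z_\nu|\le\pi-\pi/m$. With principal powers, $R(X+2\pi t)=\sum A'_\nu z_\nu^t$ for every complex $t$.

For $|t|\le3M$, let $\sum_{k<M}\beta_kz^k$ be the Hermite interpolant of $z^t$ at the $z_\nu$. Then

$$R(X+2\pi t)=\sum_{k<M}\beta_kR(X+2\pi k).$$

Express the divided differences of $z^t$ as Cauchy integrals over the boundary of

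$$\{z:\ \varrho/2\le|z|\le2,\ \ |\arg z|\le\pi-\pi/(2m)\}.$$

This contour has length less than $8\pi$, its distance from the nodes is at least $\varrho/m$, and $|z^t|\le e^{CS}$ on it. Newton's formula gives $\sum|\beta_k|\le e^{CS}$. Writing $b$ for the maximum in Eq. (16), one obtains

$$|R(\zeta)|\le e^{CS}P(X+2\pi M)\,b,\qquad \zeta\in\mathbb C,\quad|\zeta-X|\le6\pi M.\tag{17}$$

If $\xi\ge1/(2S)$, then $P(X+2\pi M)/P(\xi)\le(1+14\pi MS)^m$, and Eq. (16) follows.

If $\xi<1/(2S)$, then $X\le5\pi M+\frac12$, so Eq. (17) applies on the circle $|\zeta|=1/(2S)$. On this circle $|1-e^{-2s_j\zeta}|\ge s_j|\zeta|/2$. Since $1-e^{-2s_jx}\le2s_jx$ for $x>0$, it follows that $P(X+2\pi M)/|P(\zeta)|\le(CS)^m$. The function $\zeta\hat\psi(\zeta)$ is holomorphic for $|\zeta|<\pi/S$, and the maximum principle gives Eq. (16). □

**Setting for Proposition 2.** Put $K=\kappa(\varphi)^{1/2}$ and normalize $\varphi$ so that $1/K\le G_\varphi\le1$. In particular, $D_\varphi\le E$.

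The function $|\hat f|$ is bounded below on a set of positive measure in some interval $[0,\Omega]$. Assume $\Omega h\le\pi$. By Eq. (4) and Chebyshev's inequality, there is a set $F\subset[0,\Omega h]$ such that

$$|F|\ge ch,\qquad D_\varphi\le\delta\ \text{ on }F,\qquad \delta=C\operatorname{dist}(P_hf,V_h(\varphi)).\tag{18}$$

It suffices to bound $\delta$ from below. From here on, multiplicative constants may depend on $m$ and $f$, while exponents of $K$ depend only on $m$.

Fix $\Gamma=\Gamma(m)\ge\max\{C_1,(M+1)(M+4)\}$ so large that $M2^Me^{C_1-2\pi\Gamma}\le\frac12$. Call $S\ge1$ a *cut* if no width of $\varphi$ lies in $(S,\Gamma S)$. Since there are only $m$ widths, every interval $[S_0,\Gamma^mS_0]$ with $S_0\ge1$ contains a cut.

Accuracy forces the neurons below a cut to make a small contribution at low frequencies.

**Lemma 3.** *Let $S$ be a cut. Let $\psi$ consist of the neurons of $\varphi$ with width at most $S$, and let $n\ge1$ be their number. Then*

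$$\eta\,G_\psi(\eta)\le Ce^{\Gamma S}\delta\,(1+\eta/h)^{n-1},\qquad0<\eta\le1.\tag{19}$$

**Proof.** Modulo one, the centers of $\psi$ leave a gap of length at least $1/m$. Hence $c_j=k_j+\tilde c_j$, where $k_j\in\mathbb Z$ and the $\tilde c_j$ lie in an interval of length $1-1/m$. Define

$$\psi_\theta=\sum_{j=1}^n e^{-ik_j\theta}a_j\sigma_{s_j}(\cdot-\tilde c_j).$$

Then $\hat\psi_\omega(\omega+2\pi l)=\hat\psi(\omega+2\pi l)$ for integer $l$. For any block $u$ put

$$\|u\|_*^2=\sum_{l\ge0}\ \sup_{2\pi l<\xi\le2\pi(l+1)}\min(1,\xi)^2|\hat u(\xi)|^2,\qquad d_u(\omega)^2=\sum_{l\ge1}|\hat u(\omega+2\pi l)|^2 .$$

The seminorm $\|u\|_*$ is finite because $\xi\hat u(\xi)$ is bounded. For $|\omega|\le\pi$, one has $d_\psi(\omega)\le\|\psi_\omega\|_*$.

Let $\omega\in F$. Apply Eq. (16) to $\psi_\omega$ on the $l$-th interval, with $X=\omega+2\pi(l+M+1)$. Summing the squares gives

$$\|\psi_\omega\|_*\le\sqrt Me^{C_1S}\Big(\sum_{l>M}|\hat\psi(\omega+2\pi l)|^2\Big)^{1/2}.\tag{20}$$

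The block $\chi=\varphi-\psi$ has widths at least $\Gamma S$, and $d_\chi(\omega)\le\delta+\|\psi_\omega\|_*$. Equation (15) with $t=2\pi$ gives

$$\Big(\sum_{l>M}|\hat\chi(\omega+2\pi l)|^2\Big)^{1/2}\le\sqrt M\,2^Me^{-2\pi\Gamma S}\big(\delta+\|\psi_\omega\|_*\big).$$

Insert $\psi=\varphi-\chi$ on the right of Eq. (20). By the choice of $\Gamma$,

$$\|\psi_\omega\|_*\le\sqrt Me^{C_1S}\delta+\tfrac12\big(\delta+\|\psi_\omega\|_*\big).$$

Thus $\|\psi_\omega\|_*\le Ce^{\Gamma S}\delta$ on $F$.

The Turán–Nazarov inequality [16] states the following. If $T(\theta)=\sum_{j=1}^n\alpha_je^{i\lambda_j\theta}$ with real $\lambda_j$, and $F$ is a subset of positive measure of an interval $I$, then

$$\sup_I|T|\le(C|I|/|F|)^{n-1}\sup_F|T|,$$

with an absolute constant $C$. Apply this to every linear functional of $\psi_\theta$ that is dominated by $\|\cdot\|_*$. The Hahn–Banach theorem and Eq. (18) yield

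$$\|\psi_\theta\|_*\le Ce^{\Gamma S}\delta\,(1+|\theta|/h)^{n-1},\qquad\theta\in\mathbb R.$$

Finally, $\psi$ is real, so

$$\eta G_\psi(\eta)\le\eta|\hat\psi(\eta)|+d_\psi(\eta)+d_\psi(-\eta)\le2\|\psi_\eta\|_*+\|\psi_{-\eta}\|_*.\qquad\square$$

Stability acts in the opposite direction: the narrow neurons must take over at the frequencies where the wide ones have died out.

**Lemma 4.** *Put $\Lambda=\Gamma\ln(2K)$. Let the neurons of $\varphi$ be split as $\varphi=\psi+\chi$, where all widths of $\chi$ are at least $r$ and $r\ge\Lambda$. Then $G_\psi(\eta)\ge1/(2K)$ for some $\eta\in[1/r,\Lambda/r]$.*

**Proof.** Put

$$\eta_0=\Lambda/r\le1,\qquad \varepsilon=e^{-\Lambda/(M+1)},\qquad b=\sup_{\xi\ge\eta_0/(M+1)}|\hat\chi(\xi)|.$$

The choice of $\Gamma$ gives $\Lambda\ge M+1$ and $2^M\varepsilon\le1/(16K)$. Apply Eq. (15) with starting point and step both equal to $\xi/(M+1)$. This gives

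$$|\hat\chi(\xi)|\le2^M\varepsilon^{\xi/\eta_0}\,b,\qquad\xi\ge\eta_0.$$

Hence $b$ is attained in $[\eta_0/(M+1),\eta_0]\subset[1/r,\Lambda/r]$. Since $|\hat\chi|$ is even and $|\eta_0+2\pi l|\ge(1+|l|)\eta_0$, one also has

$$G_\chi(\eta_0)\le2^Mb\sum_l\varepsilon^{1+|l|}\le b/(8K).$$

If the conclusion failed, then $|\hat\chi|\le|\hat\varphi|+|\hat\psi|\le2$ on $[1/r,\Lambda/r]$, so $b\le2$. This would give $G_\varphi(\eta_0)\le3/(4K)$, contrary to the normalization. □

**Proof of Proposition 2.** First let $S$ be any cut that is exceeded by at most one width, and let $\psi$ be as in Lemma 3. The weights of $\varphi$ sum to zero. Therefore the weight $a$ of the remaining neuron, if there is one, satisfies

$$|a|=\lim_{\eta\to0}\eta|\hat\psi(\eta)|\le Ce^{\Gamma S}\delta.$$

That neuron contributes at most $2|a|/h$ to $G_\varphi(h)$. Equation (19) at $\eta=h$ then gives

$$1/K\le G_\varphi(h)\le C_2\,e^{\Gamma S}\delta/h.\tag{21}$$

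Now choose a cut $S\in[\Lambda,\Gamma^m\Lambda]$, so that $e^{\Gamma S}\le(2K)^C$. Let $\psi$ consist of the $n$ neurons of width at most $S$. By Lemma 4 with $r=\Lambda$, one has $n\ge1$ and $G_\psi(\eta)\ge1/(2K)$ for some $\eta\in[1/\Lambda,1]$. Equation (19) yields

$$\delta\ge cK^{-C}h^{n-1}.\tag{22}$$

Three cases are immediate.

- If $n\ge m-1$, Eq. (21) gives $\delta\ge cK^{-C}h$.
- If $n\le m-2$ and $m\le4$, Eq. (22) gives the same bound.
- If $n\le m-3$ and $m\ge5$, Eq. (22) gives $\delta\ge cK^{-C}h^{m-4}$.

Each of these bounds implies Eq. (7).

There remains the case $m\ge5$, $n=m-2$. One may assume $C_2K\delta<h^{3/2}$, since otherwise Eq. (7) already holds. Let $r>S$ be the smaller of the two remaining widths. Applying Eq. (21) with a cut in $[r,\Gamma^mr]$ gives

$$r\ge r_0:=L/(2\Gamma^{m+1}).$$

If $r_0<\Lambda$, then $L^{m-4}\le CK$, and Eq. (22) implies Eq. (7).

If $r_0\ge\Lambda$, apply Lemma 4 with $r_0$. It provides $\eta\in[1/r_0,\Lambda/r_0]\subset[h,1]$ at which, by Eq. (19),

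$$\frac1{2K}\le CK^C\delta\,h^{-(m-3)}\eta^{m-4}\le CK^C\delta\,h^{-(m-3)}(\Lambda/L)^{m-4}.$$

Absorbing $\Lambda^{m-4}$ into the power of $K$ gives $\delta\ge cK^{-C}h^{m-3}L^{m-4}$. □

### A.3 The Construction

**Proof of Proposition 3.** Constants depend only on $m$ until part (b). By Eq. (3), the bell $\varphi=\varphi_{W,s}$ has transform

$$\hat\varphi(\xi)=g(s\xi)\frac{T(\xi)}{i\xi}+g(W\xi/2)B(\xi),\qquad T(\xi)=\sum_k\ell_k(1/W)e^{-ikW\xi}-e^{-i\xi}.\tag{23}$$

The function $T$ is $2\pi$-periodic. Since $\sum\ell_k=1$,

$$\frac{T(\xi)}{i\xi}=B(\xi)-\sum_{k\ne0}kW\ell_k(1/W)\,B(kW\xi).\tag{24}$$

For $k\ne0$, one has $\ell_k(0)=0$. Differentiating the product formula for $\ell_k$ at zero gives

$$-kW\ell_k(1/W)=w_k+O(1/W),\qquad w_k=(-1)^k\binom n{q+k}\Big/\binom nq .$$

In particular, $|T(\xi)|\le C|\xi|$ and $T(\xi)=1-e^{-i\xi}+O(1/W)$.

Moreover, $-T(\xi)$ is the error at $x=1$ of polynomial interpolation of $e^{-ix\xi}$ at the nodes $kW$. One of these nodes is zero, so the Hermite–Genocchi formula bounds the error by $C|\xi|^{n+1}W^n$. Thus

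$$|T(\xi)|\le C|\xi|\min(1,|W\xi|^n).\tag{25}$$

*Stability.* With $w_0=1$, set

$$w(u)=\sum_kw_ke^{-iku}=\frac{(2-2\cos u)^q(1-e^{-iu})^{n-2q}}{\binom nq},\qquad A(t)=\frac1t\int_0^tw(u)\,du=\sum_kw_kB(kt).$$

The functions $p_j(u)=(2-2\cos u)^j/\binom{2j}j$ are nonnegative and nondecreasing on $[0,\pi]$. They have mean one on every interval $[k\pi,(k+1)\pi]$. Since $\operatorname{Re}w=p_{n-q}$ and $|w|\le2p_q$, it follows that

$$|A|\le4,\qquad\operatorname{Re}A\ge0,\qquad\operatorname{Re}A(t)\ge\tfrac12\quad\text{for }|t|\ge\pi .$$

As $g(\pi/2)>0.68$, one has $\operatorname{Re}A(t)+g(t/2)\ge\frac12$ for every real $t$.

By Eq. (24), $T(\xi)/(i\xi)=B(\xi)-1+A(W\xi)+O(1/W)$. The bounds $|B(\xi)-1|\le|\xi|$ and $|A(t)-1|\le C/|t|$ show that this equals $B(\xi)A(W\xi)+O(1/W)$. For $|\omega|\le\pi$ one has $2/\pi\le|B(\omega)|\le1$, and therefore

$$\hat\varphi(\omega)=B(\omega)\Big[g(s\omega)\big(A(W\omega)+O(1/W)\big)+g(W\omega/2)\Big].$$

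Since $0<g\le1$, the real part of the bracket is at least $g(s\omega)\big(\frac12-O(1/W)\big)$. For large $W$ this gives

$$0.3\,g(s\omega)\le|\hat\varphi(\omega)|\le5.1,\qquad|\omega|\le\pi.\tag{26}$$

For $l\ne0$ and $|\omega|\le\pi$, Eq. (23) gives

$$|\hat\varphi(\omega+2\pi l)|\le|T(\omega)|\frac{s}{\sinh(s|\omega+2\pi l|)}+C|\omega|e^{-W|l|}.\tag{27}$$

Use $s/\sinh(sx)\le1/x$, the relation $T=1-e^{-i\omega}+O(1/W)$, and the identity $\sum_l|B(\omega+2\pi l)|^2=1$. They yield $D_\varphi(\omega)\le1+O(1/W)$. Hence $0.09\,g(\pi s)^2\le G_\varphi^2\le28$ for large $W$, which proves Eq. (9).

*Part (a).* For $s=\frac12$, Eq. (9) gives $\kappa\le900$. Define $f_h\in V_h(\varphi)$ by

$$\hat f_h(\xi+2\pi l/h)=\hat f(\xi)\,\frac{\hat\varphi(h\xi+2\pi l)}{\hat\varphi(h\xi)},\qquad|\xi|\le\pi/h,\quad l\in\mathbb Z.$$

Then $P_hf_h=P_hf$. One has $0\le\alpha-1\le n$ and $e^{-W}\le h^m$. For $l\neq0$, Eqs. (25)–(27) therefore bound the quotient by

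$$Ce^{-|l|}\big(|h\xi|^\alpha W^{\alpha-1}+h^m\big).$$

The $H^\nu$ weight on the $l$-th band is at most $C(|l|/h)^\nu$. Summing over $l\ne0$ gives

$$\|f_h-P_hf\|_{H^\nu}\le Ch^{\alpha-\nu}W^{\alpha-1}\|f\|_{H^\alpha}.$$

Together with $\|f-P_hf\|_{H^\nu}\le h^{\alpha-\nu}\|f\|_{H^\alpha}$, this proves Eq. (10).

*Part (b).* Take $W=\lceil(m+\rho)L\rceil$, and choose $s\ge\frac12$ so that $400/g(\pi s)^2=\bar\kappa$. Then $s=O(L)$ and $e^{-W}\le h^m/\bar\kappa$.

Let $\hat f$ be supported in $[-\Omega,\Omega]$, and let $|\omega|\le\Omega h$. For small $h$ one has $s|\omega|\le1$. Thus $|\hat\varphi(\omega)|\ge c$ by Eq. (26), and for $l\ne0$,

$$\frac s{\sinh(s|\omega+2\pi l|)}\le Cse^{-2\pi s|l|}\le Cg(\pi s)^2e^{-|l|}\le C\bar\kappa^{-1}e^{-|l|}.$$

Equations (25) and (27) now give $E(\omega)\le C\bar\kappa^{-1}h^{n+1}L^n$. Equation (11) follows from Eq. (4). □
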